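# Closest Feasibility in Closed Loop: How Far to Run the Method of Multipliers in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Augmented Lagrangian solvers such as PROXQP answer an infeasible quadratic program (QP) with the solution of the closest feasible one. We study what this guarantees in closed loop. We consider uniformly stabilizable linear time-varying plants, a strongly convex quadratic cost, and arbitrary convex stage constraints, possibly infeasible, announced $N$ steps ahead. The controller keeps the dynamics exact and warm-starts its multipliers. At each sample it performs a bounded number of exact multiplier iterations, whose inverse penalties are at least one and add up to a budget $\Lambda$. We prove that if $\Lambda/N$ is small enough, then the total squared violation of the undisturbed closed loop is at most $1+O(\sqrt{\Lambda/N})$ times that of any clairvoyant trajectory, plus $O(1/(N\Lambda))$ times the cost of that trajectory. No feasibility, constraint qualification or terminal condition is needed. For $\Lambda$ of order $N$, the resulting $N^{-2}$ term has the best worst-case order available to any controller with the same preview. Optimizing further can destroy the guarantee. On a scalar example, the violation grows exponentially with the mission length when $\Lambda\geqslant200N$, and also when every closest feasible QP is solved exactly.**

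***Index Terms*—Model predictive control, Augmented Lagrangian, Infeasibility, Warm-starting, Early stopping**

## I. INTRODUCTION

A robot under model predictive control (MPC) must act even when its constraints cannot all be met. A bad initial state, or a sequence of footholds that is too demanding, can leave the current QP without a solution.

Bambade et al. [1] address this with PROXQP. Building on a result of Chiche and Gilbert [2], the solver returns the solution of the closest feasible QP, obtained by the smallest $\ell_2$ shift of the constraints. The authors regard this property as essential for safe closed-loop control, and their experiments show recovery from moderate infeasibility. The supporting theory concerns a single QP, whereas the robot solves a sequence of overlapping QPs and executes one step of each. This leaves open the question that matters to the robot:

*Is the executed trajectory nearly as close to feasibility as the best trajectory for the whole mission?*

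The answer depends on how far the solver is run. We measure this by the *budget* $\Lambda=\sum 1/\mu$, the sum of the inverse penalty parameters used during one sample. For the linear-quadratic setting of Section II, with horizon $N$ and exactly solved subproblems, the contributions are as follows.

- ↪ **Closest feasibility of the closed loop.** If $\Lambda/N$ is small, the warm-started method of multipliers competes with every clairvoyant trajectory, feasible or not, with leading constant close to one (Theorem 1). The constants do not depend on the constraint sets, the mission length or the penalty schedule. Unannounced disturbances enter through a bounded gain. Hard input constraints are covered when the plant is open-loop stable.
- ↪ **Optimality among all controllers.** For $\Lambda$ of order $N$, the additive term in Theorem 1 has order $N^{-2}$. No controller with preview $N$ achieves a better worst-case order, whatever its computing power (Theorem 2).
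- ↪ **Necessity of early stopping.** The guarantee fails for $\Lambda\geqslant200N$, and it fails for exact closest feasible MPC at every horizon $N\geqslant3$ (Theorem 3).

Section II fixes the setting. Section III states the controller and the results, and Section IV compares them with earlier work. The theorems are proved in the appendices.

## II. BACKGROUND

### A. Notation and setting

We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\sum_{t\geqslant0}|f_t|^2$, and $\Pi_K$ for the projection onto $K$. The plant is
$$x_{t+1}=A_tx_t+B_tu_t+b_t+w_{t+1},\qquad t\geqslant0,\tag{1}$$
where $x_0$ is arbitrary and $w$ is an unannounced disturbance. We set $\zeta_t=(x_t,u_t)$. The constraints are
$$G_t\zeta_t\in K_t,\qquad u_t\in U_t,$$
where $K_t$ and $U_t$ are nonempty, closed and convex. The second constraint is hard. The first may have to be violated, and we define its *shift* and *violation* by
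$$s_t=G_t\zeta_t-\Pi_{K_t}(G_t\zeta_t),\qquad d_t=|s_t|.$$

The stage cost is $\frac12|\zeta_t|^2$. Tracking an arbitrary reference with fixed positive definite state and input weights reduces to this case by an affine change of variables.

A *mission* consists of $x_0$ and the stage data $(A_t,B_t,b_t,G_t,K_t,U_t)$. At sample $k$, the controller measures $x_k$ and knows the data on the window $I_k=\{k,\dots,k+N-1\}$. Announced data are not revised.

**Assumption 1.** *There are $a\geqslant1$, $\theta>0$ and matrices $F_t$ such that:*

1. *the operator norms of $G_t$ and $F_t$ are at most $a$;*
2. *every transition matrix of $A_t+B_tF_t$ over $i$ consecutive stages has norm at most $ae^{-2\theta i}$;*
3. *either every $U_t$ is the whole input space, or every $F_t$ is zero.*

This covers uniformly stabilizable plants whose input limits are included in $K_t$, and uniformly stable plants with hard input limits. The controller does not use $F_t$.

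### B. Closest feasible missions

A trajectory $\zeta^\circ$ is *admissible* if it starts at $x_0$, satisfies (1) with $w=0$, and has $u^\circ_t\in U_t$. It may be chosen with knowledge of the entire mission. We denote its violation by $d^\circ$. Minimizing $\|d^\circ\|$ over admissible trajectories gives the closest feasible shift of [1], [2] for the whole mission rather than for one window.

### C. Method of multipliers

A *plan* at sample $k$ is a trajectory on $I_k$ that starts at $x_k$, satisfies (1) with $w=0$, and has $u_t\in U_t$. Given multipliers $z_t$ and steps $\sigma_t>0$, one iteration computes
$$\begin{aligned}\zeta&=\operatorname*{arg\,min}_{\text{plans}}\ \sum_{t\in I_k}\tfrac12|\zeta_t|^2+\tfrac{\sigma_t}{2}\operatorname{dist}^2(G_t\zeta_t+z_t/\sigma_t,\,K_t),\\ v_t&=\Pi_{K_t}(G_t\zeta_t+z_t/\sigma_t),\qquad r_t=G_t\zeta_t-v_t,\qquad z_t\leftarrow z_t+\sigma_tr_t.\end{aligned}\tag{2}$$
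The minimizer exists and is unique, and the updated $z_t$ is normal to $K_t$ at $v_t$.

For linear inequalities, unrestricted $U_t$ and $\sigma_t=1/\mu$, this is an accepted outer iteration of PROXQP on the condensed QP, solved exactly and with primal proximal weight $\rho=0$.

## III. CLOSEST FEASIBILITY IN CLOSED LOOP

### A. The controller

> **Algorithm 1: MPC with a multiplier budget**
>
> **Inputs:** horizon $N$, budget $\Lambda\geqslant1$, iteration cap $m$. All multipliers start at zero.
>
> **Sample $0$:** perform (2) once, with $\sigma_t=(N-t)\Lambda$. Apply the first planned input.
>
> **Sample $k\geqslant1$:** keep the multipliers of the stages that remain in the window. Perform (2) at most $m$ times, with scalar steps $\sigma=1/\mu\geqslant1$ that add up to $\Lambda$. Apply the first input of the last plan.

The budget may be split in any way, and the split may be adaptive. By the time a stage is executed, it has received the total step
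$$\Gamma\overset{\text{def}}{=}N\Lambda.$$

### B. Main guarantee

**Theorem 1** (Closest feasibility of the closed loop)**.** *Under Assumption 1, there are $\eta_0>0$ and $C$, depending only on $a,\theta,m$, such that the following holds. Let $0<\eta\leqslant\eta_0$ and $1\leqslant\Lambda\leqslant\eta^2N$. Let the weights $\omega_t>0$ satisfy $|\log(\omega_{t+1}/\omega_t)|\leqslant\eta/\sqrt\Gamma$. Then, for every admissible $\zeta^\circ$ and every $T\geqslant0$, the closed loop of Algorithm 1 satisfies*
$$\begin{aligned}\sum_{t\leqslant T}\omega_t\Big(d_t^2+\frac{|\zeta_t-\zeta_t^\circ|^2}{\Gamma}\Big)\leqslant{}&(1+C\eta)\sum_{t<T+N}\omega_t\Big((d^\circ_t)^2+\frac{|\zeta^\circ_t|^2}{\Gamma}\Big)\\&+\frac C\eta\sum_{1\leqslant t\leqslant T}\omega_t|w_t|^2.\end{aligned}\tag{3}$$

*Proof.* See Appendix A. □

In particular, fix $\epsilon>0$, choose $\eta$ with $C\eta\leqslant\epsilon$, and take $\Lambda=\eta^2N$ and $\omega\equiv1$. For every $N\geqslant\eta^{-2}$,
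$$\|d\|^2\leqslant(1+\epsilon)\|d^\circ\|^2+C_\epsilon\Big(\frac{\|\zeta^\circ\|^2}{N^2}+\|w\|^2\Big).\tag{4}$$

**Remark 1** (Disturbances)**.** The leading constant $1+C\eta$ applies to infeasibility caused by the initial state, the constraints and the announced forcing $b_t$. Unannounced disturbances are charged separately. After an isolated push, restarting Algorithm 1 gives (3) from the new state.

### C. Infeasible missions, recovery and safety

The following corollaries assume the hypotheses of Theorem 1. The first is the closed-loop counterpart of convergence to the closest feasible QP.

**Corollary 1** (Closest feasible shift)**.** *Let $w=0$. Suppose that a square-summable admissible trajectory $\zeta^\star$ minimizes the total squared violation, and that its shift $s^\star$ is square-summable. Then*
$$\|s-s^\star\|^2\leqslant C\eta\|s^\star\|^2+(1+C\eta)\|\zeta^\star\|^2/\Gamma.$$
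*Hence $s\to s^\star$ as $N\to\infty$ with $1\leqslant\Lambda=o(N)$.*

*Proof.* The sequences $(G_t\zeta^\circ_t-v_t)$, with $\zeta^\circ$ admissible and $v_t\in K_t$, form a convex set. This set contains $s$, and $s^\star$ is its least-norm element. Thus $\|s-s^\star\|^2\leqslant\|s\|^2-\|s^\star\|^2$. Apply (3), taking $\eta=\sqrt{\Lambda/N}$ for the limit. □

**Corollary 2** (Recovery from every state)**.** *Suppose that $b_t=0$, $0\in K_t$ and $0\in U_t$ for all $t$. With $\kappa=\eta_0/\sqrt\Gamma$ and $C'$ depending only on $a,\theta,m$,*
$$|\zeta_t|^2\leqslant C'\Gamma\Big(e^{-\kappa t}|x_0|^2+\sum_{l=1}^te^{-\kappa(t-l)}|w_l|^2\Big).$$

*Proof.* The feedback $u^\circ_l=F_lx^\circ_l$ is admissible. Both $|\zeta^\circ_l|$ and $d^\circ_l$ are $O(e^{-2\theta l}|x_0|)$. Apply (3) with $\eta=\eta_0$, $T=t$ and $\omega_l=e^{\kappa l}$. The right-hand sum is uniformly bounded because Appendix A takes $\eta_0\leqslant\theta$. □

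**Corollary 3** (Safety at every instant)**.** *Suppose that some admissible trajectory has $d^\circ\equiv0$ and $\sup_t|\zeta^\circ_t|\leqslant R$, and that $\sup_t|w_t|\leqslant\bar w$. Then*
$$\sup_td_t\leqslant C'\big(\Gamma^{-1/4}R+\Gamma^{1/4}\bar w\big).$$

*Proof.* Apply (3) with $\eta=\eta_0$, $T=t$ and $\omega_l=e^{-\kappa|l-t|}$. These weights sum to $O(\sqrt\Gamma)$. □

Thus physical limits lying farther than this margin outside $K_t$ are never reached. This includes actuator limits of unstable plants.

### D. Optimality of the budget

A *controller with preview $N$* is any deterministic rule that computes $u_k$ from the states up to time $k$ and the data up to stage $k+N-1$.

**Theorem 2** (Lower bound for all controllers)**.** *Let $(A,B)$ be time-invariant and stabilizable with $B\neq0$. Let $G_t=I$, $b=w=0$, and let the sets $U_t$ be unrestricted. There is $c>0$ such that, for every $N\geqslant2$ and every controller with preview $N$, some mission has an admissible trajectory $\zeta^\circ\neq0$ with*
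$$d^\circ\equiv0\qquad\text{and}\qquad\|d\|^2\geqslant c\,\|\zeta^\circ\|^2/N^2.$$

*Proof.* See Appendix B. □

**Theorem 3** (Failure beyond the budget)**.** *Let $T\geqslant N\geqslant3$ and $\gamma=1+1/N$. Consider the plant $x_{t+1}=u_t$ with $x_0=1$. Its only constraints, all of the form $G_t\zeta_t\in\{0\}$, are*
$$\gamma x_t-u_t=0\quad(t<T),\qquad x_T=0.$$
*The input $u^\circ\equiv0$ gives $\|d^\circ\|^2<2$ and $\|\zeta^\circ\|=1$. Nevertheless,*
$$\sum_{t\leqslant T}d_t^2\geqslant\frac1{N+1}\Big(1+\frac1{2N}\Big)^{2(T-N)}$$
*for each of the following controllers:*

1. *Algorithm 1 with $m=1$ and any $\Lambda\geqslant200N$;*
2. *the controller that solves the closest feasible QP of each window exactly.*

*Proof.* See Appendix C. □

This example satisfies Assumption 1 with $a=2$ and $\theta=1$ for every $N$. The largest budget for which a uniform guarantee holds therefore has order $N$.

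**Remark 2** (Smaller budgets are slower)**.** The order $1/\Gamma$ in (3) is attained at every budget. Take $A=B=0$ and $x_0=0$, with the single constraint $\Gamma^{-1/2}u_N=1$. Each iteration divides its residual by $1+\sigma/\Gamma$, so $d_N\geqslant e^{-1}$. The feasible trajectory has $\|\zeta^\circ\|^2=\Gamma$. Hence the order $N^{-2}$ requires a budget of order $N$.

## IV. RELATED WORK

### A. Infeasible problems

**A single problem.** The method of multipliers is a dual proximal point method [3]. Its behavior on infeasible problems is analyzed in [2] for QPs and in [4], [5] for general convex programs. Our proof adapts two classical properties of proximal iterations: the residual is monotone, and the dual value increases (see [6]). The difficulty here is that the window moves, so old stages are committed and new ones appear. We handle this with cutoffs and exponential weights, a standard device in energy estimates for partial differential equations.

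**Infeasibility in MPC.** Soft and prioritized constraints are studied in [7], [8]. Least-violation recovery with terminal ingredients appears in [9], and an elastic augmented Lagrangian solver for robots in [10]. It has long been known that enforcing output constraints can destabilize MPC [11]. The second part of Theorem 3 uses that mechanism, and the first part locates the budget at which it appears.

### B. Optimization in the loop

**Truncated solvers.** Distributing iterations over samples goes back at least to the real-time iteration [12]. The analyses in [13], [14] prove local or regional stability for feasible problems when enough iterations are performed, and [15] studies the linear regime of ADMM-based MPC. Feller and Ebenbauer [16] obtain global stability with any number of iterations. They use relaxed barriers, a matched terminal cost and fixed polytopes containing the origin in their interior. These works do not compare the executed violation with the least violation of an infeasible mission.

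**Control with predictions.** Li, Chen and Li [17] pipeline gradient iterations along a preview window for smooth unconstrained costs. Their upper and lower bounds relate the useful preview to the square root of a condition number. Applied to a quadratic penalty, this already suggests the scale $\Gamma\approx N^2$. The regret bounds of [18], [19] concern exactly solved MPC, under controllability or perturbation-decay hypotheses. Theorem 1 concerns the multiplier iteration itself and assumes no regularity of the constraints. To our knowledge, it is the first near-minimal closed-loop violation guarantee for that iteration.

## V. CONCLUSION

In the setting studied here, the closest feasible property of the method of multipliers extends to the closed loop if each solve is stopped early and the multipliers are retained. A budget equal to a small multiple of the horizon gives the best worst-case order allowed by the preview. A large multiple, or an exact solve, can give unbounded violation.

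The negative result is a worst-case statement and does not contradict the experiments in [1]. The analysis leaves open inexact subproblems, a positive primal proximal weight, relaxed dynamics, and hard saturation of unstable plants beyond Corollary 3. The constants have not been optimized.

## APPENDIX A: PROOF OF THEOREM 1

### A. Conventions

The letter $C$ and the symbol $\lesssim$ involve constants depending only on $a,\theta,m$. Put $\kappa=\eta/\sqrt\Gamma$ and require $\eta_0\leqslant\min(\theta,1/4)$. Then
$$\kappa\leqslant\theta,\qquad N\geqslant\eta^{-2}\geqslant16,\qquad N\leqslant\Gamma\leqslant N^2.$$
Fix $T$ and set $w_t=0$ for $t>T$, which does not affect samples $0,\dots,T$. Write $\|f\|_\omega^2=\sum_{t<T+N}\omega_t|f_t|^2$. All sums below are finite.

Number the iterations of these samples by $n=0,1,\dots$, and let $k=k(n)$ be the sample of iteration $n$. A *pair* is $(n,t)$ with $t\in I_k$, and its *age* is $j=k+N-t\in\{1,\dots,N\}$. The pair is *new* if $n$ is the first iteration that updates stage $t$, and *old* otherwise.

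We write $f^n_t$ for a value after iteration $n$. At a given pair, $f^-=f^{n-1}_t$ and $\delta f=f-f^-$. The quantities $\zeta,z,r$, and $q,p$ defined below, are zero at stages that have not yet entered the window. Thus $\delta z=\sigma r$ at every pair. For $n\geqslant1$,
$$\delta x^n_k=\begin{cases}w_k&\text{if $n$ is the first iteration of sample $k$},\\0&\text{otherwise.}\end{cases}\tag{5}$$

A hat denotes the value at the last iteration that updates a stage. For $t\leqslant T$, $\hat\zeta_t$ is the executed state and input, and $d_t\leqslant|\hat r_t|$. Finally, define
$$E^n_t=\tfrac12|\delta\zeta|^2+\sigma|r|^2,\qquad\Phi^n=\sum_{t\in I_k}\omega_tE^n_t,\qquad\Phi=\sum_n\Phi^n.$$
Lemma 3 bounds the executed violation by $\Phi$, and Lemma 4 bounds $\Phi$ by the comparison trajectory.

### B. Costates

For each iteration, let $q_t=(q^x_t,q^u_t)=\zeta_t+G_t^\top z_t$, and define
$$p_{k+N}=0,\qquad p_t=q^x_t+A_t^\top p_{t+1}.$$

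**Lemma 1.** *At every pair, and for every $\zeta'=(x',u')$ with $u'\in U_t$,*
$$\langle q_t,\zeta'-\zeta_t\rangle\geqslant\langle p_t,x'-x_t\rangle-\langle p_{t+1},A_t(x'-x_t)+B_t(u'-u_t)\rangle.\tag{6}$$
*Moreover,*
$$\sqrt{\omega_t}\,|p_t|\lesssim\sum_{i\geqslant0}e^{-\theta i}\sqrt{\omega_{t+i}}\,|q_{t+i}|,\tag{7}$$
*and (7) also holds for $\delta p,\delta q$.*

*Proof.* After eliminating the states, the gradient of the objective in (2) with respect to $u_t$ is $\nu_t=q^u_t+B_t^\top p_{t+1}$. Optimality gives $\langle\nu_t,u'-u_t\rangle\geqslant0$, which is (6).

By Assumption 1, either $\nu_t=0$ or $F_t=0$. Hence
$$p_t=q^x_t+F_t^\top q^u_t+(A_t+B_tF_t)^\top p_{t+1}.$$
The same recursion holds for the increments. Unroll it and use $\sqrt{\omega_t}\leqslant e^{\theta i}\sqrt{\omega_{t+i}}$. □

**Lemma 2.** *We have*
$$\|\hat z\|_\omega^2\leqslant\Gamma\Phi,\qquad\sum_t\omega_t\max_n|p^n_t|^2\lesssim\Gamma\Phi,\tag{8}$$
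$$\sum_{(n,t)}\omega_t|p^n_t|^2/j^2\lesssim\Lambda\Phi,\tag{9}$$
$$\sum_{t\in I_k}\omega_t|\delta p^n_t|^2/\sigma^n\lesssim\Phi^n\qquad(n\geqslant1).\tag{10}$$

*Proof.* A stage receives at most $mN$ updates, with total step at most $\Gamma$. Cauchy–Schwarz therefore gives
$$\max_n|z^n_t|^2\leqslant\Gamma\sum_nE^n_t,\qquad\max_n|\zeta^n_t|^2\leqslant2mN\sum_nE^n_t.$$
Now (7) and Young's convolution inequality give (8). Since $\sigma\geqslant1$, we have $|\delta q|^2\lesssim\sigma E$, and (10) follows in the same way.

For (9), fix $t$ and write $q^n_t$ as $q^0_t$ plus the subsequent increments. The $h$-th update with $n\geqslant1$ has age at least $h/m$. Apply Hardy's inequality,
$$\sum_h\Big(\frac1h\sum_{l\leqslant h}c_l\Big)^2\leqslant4\sum_lc_l^2.$$
It shows that the increments contribute $\lesssim\Lambda\sum_nE^n_t$ to $\sum_n|q^n_t|^2/j^2$.

The term $q^0_t$ is present only if $t<N$. It satisfies $|q^0_t|^2\lesssim(N-t)\Lambda E^0_t$, and it occurs at most $m$ times at each age $j\geqslant N-t$. Its contribution is therefore $\lesssim\Lambda E^0_t$.

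This proves (9) with $q$ in place of $p$. Within a window, later stages have smaller age, so (7) transfers the bound to $p$. □

### C. Dissipation of the residual

Let $L=\eta N$ and define
$$W(j)=\frac{[j-2]_+^2}{[j-2]_++L}.$$
This function is nondecreasing and $1$-Lipschitz, and $\sqrt W$ is $L^{-1/2}$-Lipschitz. In addition,
$$W(j)\leqslant[j-2]_+,\qquad W(j)\geqslant N/32\ \text{ for }N/2\leqslant j\leqslant N,\qquad W(N)\geqslant(1-3\eta)N.$$
Let $\hat\jmath_t$ be the age of stage $t$ at its last update. Set
$$\mathcal D=\sum_t\omega_tW(\hat\jmath_t)|\hat r_t|^2+\sum_{(n,t):\,n\geqslant1}\omega_tW(j)\Big(|\delta r|^2+\frac{|\delta\zeta|^2}\sigma\Big),\qquad P^2=\sum_{n\geqslant1}\omega_k\frac{|\delta p^n_k|^2}{(\sigma^n)^2}.$$

**Lemma 3.** *We have*
$$\Gamma P^2\lesssim\Phi+\Lambda\mathcal D,\tag{11}$$
$$\Lambda\mathcal D\leqslant\Phi+C\eta(\Phi+\Lambda\mathcal D)+\eta^{-1}\Gamma\|w\|_\omega^2.\tag{12}$$

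*Proof.* **Step 1: the front of the window.** Define
$$X_i^2=\sum_{n\geqslant1}\omega_{k+i}\big(|\delta\zeta^n_{k+i}|^2/\sigma^n+|r^n_{k+i}|^2\big).$$
By (7) and Minkowski's inequality, $P\lesssim\sum_ie^{-\theta i}X_i$. We always have $X_i^2\lesssim\Phi$.

If $i\leqslant N/2$, then $r^n_{k+i}$ equals $\hat r_{k+i}$ minus at most $m(i+1)$ later increments. All the ages involved are at least $N/2$, and each stage occurs at most $m$ times in $X_i^2$. Thus $X_i^2\lesssim(i+1)\mathcal D/N$. It follows that $P^2\lesssim\mathcal D/N+e^{-\theta N}\Phi$, which gives (11).

**Step 2: one old pair.** Apply (6) to iterations $n$ and $n-1$, each tested at the other's value, and add:
$$|\delta\zeta|^2+\sigma\langle r,G_t\delta\zeta\rangle\leqslant\langle\delta p_t,\delta x_t\rangle-\langle\delta p_{t+1},A_t\delta x_t+B_t\delta u_t\rangle.$$
Monotonicity of the normal cone gives $\sigma\langle r,\delta v\rangle=\langle\delta z,\delta v\rangle\geqslant0$. Also $G_t\delta\zeta=\delta v+\delta r$. With $g_t=\langle\delta p_t,\delta x_t\rangle$ and $g_{k+N}=0$, we obtain
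$$|r|^2-|r^-|^2+|\delta r|^2+\frac{2|\delta\zeta|^2}\sigma\leqslant\frac2\sigma(g_t-g_{t+1}).\tag{13}$$
For $n\geqslant1$, this holds at all ages $j\geqslant3$. It holds at every age if $n$ is not the first iteration of its sample.

**Step 3: within a sample.** Suppose that $n\geqslant1$ is not a first iteration, so $g_k=0$. Multiply (13) by $\omega_t$ and sum by parts. Use $|\omega_t-\omega_{t-1}|\lesssim\kappa\omega_t$, absorb $\delta x$ into the left side, and apply (10). This gives
$$\sum_{t\in I_k}\omega_t(|r|^2-|r^-|^2)\lesssim\kappa^2\Phi^n.$$
Let $R_k=\sum_{t\in I_k}\omega_t|r_t|^2$, evaluated at the end of sample $k$. For $k\geqslant1$, compare $R_k$ with the residual of each iteration of that sample, multiply by its step, and add. Since $\Lambda\kappa^2\leqslant\eta$,
$$\Lambda R_k\leqslant(1+C\eta)\sum_{n:\,k(n)=k}\Phi^n.\tag{14}$$

**Step 4: across samples.** For $n\geqslant1$, put $\psi_t=\omega_tW(j)$, which vanishes at ages $1$ and $2$. The properties of $W$ give
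$$|\psi_t-\psi_{t-1}|\lesssim\omega_t\Big[\sqrt{W(j)}\big(L^{-1/2}+\kappa\sqrt N\big)+L^{-1}\Big].$$
Multiply (13) by $\psi_t$ and sum by parts. The arithmetic–geometric mean inequality and (10) yield
$$\sum_{t\in I_k}\psi_t\Big(|r|^2-|r^-|^2+|\delta r|^2+\frac{|\delta\zeta|^2}\sigma\Big)\leqslant\frac{2N\omega_k|g_k|}\sigma+C(L^{-1}+\kappa^2N)\Phi^n.$$

Now sum over $n\geqslant1$ and telescope the first two terms at each stage. The weight $W$ is constant within a sample and increases by at most one between samples. Using (5),
$$\begin{aligned}\mathcal D\leqslant{}&\sum_{t<N}\omega_t\big(W(N-t)+1\big)|r^0_t|^2+\sum_{k=1}^TR_k\\&+2NP\|w\|_\omega+C(L^{-1}+\kappa^2N)\Phi.\end{aligned}$$
The first sum is at most $\Phi^0/\Lambda$, because $W(N-t)+1\leqslant N-t$. Multiply by $\Lambda$, and use (14) together with
$$\Lambda(L^{-1}+\kappa^2N)\leqslant2\eta,\qquad2\Gamma P\|w\|_\omega\leqslant\eta\Gamma P^2+\eta^{-1}\Gamma\|w\|_\omega^2.$$
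Then (11) gives (12). □

### D. Ascent of the Lagrangian

Put $\tilde\zeta=(\tilde x,\tilde u)=\hat\zeta-\zeta^\circ$.

**Lemma 4.** *We have*
$$\Phi+\|\tilde\zeta\|_\omega^2\leqslant\Gamma\|d^\circ\|_\omega^2+\|\zeta^\circ\|_\omega^2+C\eta\big(\Phi+\Lambda\mathcal D+\|\tilde\zeta\|_\omega^2\big)+C\eta^{-1}\Gamma\|w\|_\omega^2.$$

*Proof.* Let $\phi=\frac12|\zeta|^2+\langle z,r\rangle$. We bound $\sum_t\omega_t\hat\phi_t$ from both sides.

**Lower bound.** Expanding gives
$$\delta\phi=E+\langle\zeta^-,\delta\zeta\rangle+\langle z^-,\delta r\rangle.$$
At an old pair, normality gives $\langle z^-,\delta v\rangle\leqslant0$, so $\delta\phi\geqslant E+\langle q^-,\delta\zeta\rangle$. By (6) for iteration $n-1$,
$$\delta\phi\geqslant E+\langle p^-_t,\delta x_t\rangle-\langle p^-_{t+1},\delta x_{t+1}\rangle.$$
At the last old stage, this uses $p^-_{t+1}=0$. The inequality also holds at new pairs, where all previous values vanish. Multiply by $\omega_t$ and sum over all pairs. By (5) and (8),
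$$\sum_t\omega_t\hat\phi_t\geqslant\Phi-C\sqrt{\Gamma\Phi}\,\|w\|_\omega-C\kappa\sum_{(n,t):\,n\geqslant1}\omega_t|p^-||\delta x|.$$

A stage's age does not decrease with $n$, so (9) also holds for $p^-$. Moreover, $j^2\leqslant4NW(j)+8$, and $\sigma^n\leqslant\Lambda$ for $n\geqslant1$. Hence
$$\sum_{(n,t):\,n\geqslant1}\omega_tj^2|\delta x|^2\lesssim\Gamma\mathcal D+\Phi.$$
By Cauchy–Schwarz, the last error term is $\lesssim\kappa\sqrt{\Lambda\Phi}\sqrt{\Gamma\mathcal D+\Phi}\lesssim\eta(\Phi+\Lambda\mathcal D)$. Therefore
$$\sum_t\omega_t\hat\phi_t\geqslant\Phi-C\sqrt{\Gamma\Phi}\,\|w\|_\omega-C\eta(\Phi+\Lambda\mathcal D).\tag{15}$$

**Upper bound.** Normality of $\hat z_t$, tested at $\Pi_{K_t}(G_t\zeta^\circ_t)$, gives
$$\hat\phi_t\leqslant\tfrac12|\zeta^\circ_t|^2-\tfrac12|\tilde\zeta_t|^2+|\hat z_t|\,d^\circ_t+\langle\hat q_t,\tilde\zeta_t\rangle.\tag{16}$$
Let $\pi_{t+1}$ be the costate at stage $t+1$ of the last iteration that updates stage $t$. In particular, $\pi_{T+N}=0$. By (6),
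$$\langle\hat q_t,\tilde\zeta_t\rangle\leqslant\langle\hat p_t,\tilde x_t\rangle-\langle\pi_{t+1},\tilde x_{t+1}-w_{t+1}\rangle.$$

For $1\leqslant t\leqslant T$, the difference $\hat p_t-\pi_t$ is the sum of the increments $\delta p^n_t$ during sample $t$. It vanishes for $t>T$. Its weighted norm is therefore at most $\Lambda P\leqslant\eta\sqrt\Gamma P$. Also $\|\pi\|_\omega^2\lesssim\Gamma\Phi$ by (8). Summing by parts, with $\tilde x_0=0$, and using (11), we obtain
$$\sum_t\omega_t\langle\hat q_t,\tilde\zeta_t\rangle\lesssim\eta\sqrt{\Phi+\Lambda\mathcal D}\,\|\tilde\zeta\|_\omega+\sqrt{\Gamma\Phi}\,\|w\|_\omega.\tag{17}$$

Combine (15)–(17) and multiply by two. The lemma follows from the arithmetic–geometric mean inequality, including the bounds
$$2\|\hat z\|_\omega\|d^\circ\|_\omega\leqslant\Phi+\Gamma\|d^\circ\|_\omega^2,\qquad2\sqrt{\Gamma\Phi}\,\|w\|_\omega\leqslant\eta\Phi+\eta^{-1}\Gamma\|w\|_\omega^2.\qquad\square$$

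### E. End of the proof

Let $Y=\max(\Phi,\Lambda\mathcal D)+\|\tilde\zeta\|_\omega^2$. Lemmas 3 and 4 give
$$(1-C\eta)Y\leqslant\Gamma\|d^\circ\|_\omega^2+\|\zeta^\circ\|_\omega^2+C\eta^{-1}\Gamma\|w\|_\omega^2.$$
For $t\leqslant T$, we have $\hat\jmath_t=N$ and $d_t\leqslant|\hat r_t|$. Hence
$$(1-3\eta)\,\Gamma\sum_{t\leqslant T}\omega_td_t^2\leqslant\Lambda\mathcal D.$$
Choose $\eta_0$ so that $C\eta_0\leqslant1/2$, and divide by $\Gamma$. This proves (3). □

## APPENDIX B: PROOF OF THEOREM 2

Here constants depend only on $(A,B)$. Fix a stabilizing gain $F$ and a vector $v$ with $Bv\neq0$. Construct a trajectory $\bar\zeta$ from $\bar x_0=0$ as follows. For $t<N$, take $\bar u_t=F\bar x_t\pm v$, choosing the sign so that $|\bar x_{t+1}|\geqslant|Bv|$. For $t\geqslant N$, take $\bar u_t=F\bar x_t$. Stability gives $\|\bar\zeta\|^2\lesssim N$.

For $\xi\in\{-1,1\}$, consider the mission with $x_0=0$ and
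$$K_t=\mathbb R\bar\zeta_t\quad(1\leqslant t<N),\qquad K_N=\{\xi\bar\zeta_N\},$$
all other stages being unconstrained. The trajectory $\zeta^\circ=\xi\bar\zeta$ has zero violation.

Along the controller's trajectory, put $\lambda_t=\langle x_t,\bar x_t\rangle/|\bar x_t|^2$ for $1\leqslant t\leqslant N$. The input $u_0$ is chosen before $K_N$ is announced, so $\lambda_1$ does not depend on $\xi$. Choose $\xi$ with $|\lambda_1-\xi|\geqslant1$.

For $1\leqslant t<N$, write $\zeta_t=\alpha_t\bar\zeta_t+s_t$. By the dynamics, both $\lambda_t$ and $\lambda_{t+1}$ equal $\alpha_t+O(d_t)$. Also $|\lambda_N-\xi|\lesssim d_N$. Consequently,
$$1\leqslant|\lambda_1-\xi|\lesssim\sum_{t=1}^Nd_t\leqslant\sqrt N\,\|d\|.$$
Thus $\|d\|^2\gtrsim1/N\gtrsim\|\zeta^\circ\|^2/N^2$. □

## APPENDIX C: PROOF OF THEOREM 3

The input $u^\circ\equiv0$ violates only stage $0$, by $\gamma\leqslant4/3$. For any trajectory, $|x_{t+1}-\gamma x_t|=d_t$ for $t<T$, and $|x_T|=d_T$. Hence
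$$|x_{T-N}|\leqslant\sum_{t=T-N}^Td_t.$$
By Cauchy–Schwarz, it suffices to prove $x_k\geqslant(1+\frac1{2N})^k$ for $k\leqslant T-N$. These samples do not see stage $T$. Their window problems are feasible, so the exact controller gives $x_k=\gamma^k$.

Now consider Algorithm 1. Let $l=k+N-1$ be the last stage of the window. The plan satisfies
$$r_t=\gamma x_t-u_t,\qquad2u_t=z_t-\gamma z_{t+1}\quad(t<l),\qquad u_l=z_l.\tag{18}$$
For the plan at sample $k$, define
$$\varrho_k=\max_{t\in I_k}\gamma^{t-k}|r_t|,\qquad V_k=\max_{t\in I_k}|u_t|.$$
Since $\gamma^N\leqslant e$, the dynamics give $V_k\leqslant e(|x_k|+N\varrho_k)$. We also have $e^2N/\Lambda\leqslant1/25$.

We prove by induction that $x_k>0$ and $N\varrho_k\leqslant x_k/2$. These inequalities imply $x_{k+1}\geqslant(1+\frac1{2N})x_k$.

**Base case.** At $k=0$, (18) gives $\gamma^t|z_t|\leqslant2e(N-t)V_0$. Since $z_t=(N-t)\Lambda r_t$, we obtain $N\varrho_0\leqslant\frac2{25}(1+N\varrho_0)$. Hence $N\varrho_0\leqslant1/2$.

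**Induction step.** Let $k\geqslant1$, so that $x_k\geqslant x_{k-1}>0$. Let $t$ attain the maximum in $\varrho_k$.

Suppose first that $t\leqslant l-2$. Subtracting (18) at consecutive samples gives
$$2\delta u_i=\Lambda(r_i-\gamma r_{i+1})\qquad(k\leqslant i\leqslant l-2).$$
If $r_t\geqslant0$, maximality implies $\delta u_t\geqslant0$. It also implies $\delta x_t\leqslant0$, because $\delta x_k=0$ and $\delta x_t=\delta u_{t-1}$ for $t>k$. Thus $0\leqslant r_t\leqslant r^-_t$. The case $r_t\leqslant0$ is symmetric. In either case, $\varrho_k\leqslant\varrho_{k-1}\leqslant x_k/(2N)$.

Suppose instead that $t\in\{l-1,l\}$. From (18),
$$\Lambda r_l=u_l,\qquad\Lambda r_{l-1}=2u_{l-1}+\gamma u_l-u^-_{l-1}.$$
Therefore $\varrho_k\leqslant e(4V_k+V_{k-1})/\Lambda$. The induction hypothesis gives
$$N\varrho_k\leqslant\tfrac1{25}\big(4x_k+4N\varrho_k+\tfrac32x_k\big),$$
and so $N\varrho_k\leqslant x_k/2$. □
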